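# The Sharp Löwner–John Factor for D-Induced Polar Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex bodies $S\subseteq\Re^n$ and $\mathsf D\subseteq\Re^k$, the D-induced polar set of Brinkhuis and Zhang consists of the linear mappings that take $S$ into $\mathsf D$. Replacing both bodies by ellipsoids gives a linear matrix inequality (LMI) of size $n+k$, for which the Löwner–John theorem guarantees the approximation factor $nk$. Suppose that the smallest ellipsoid containing $S$ and the largest ellipsoid contained in $\mathsf D$ are centered at the origin. We show that the factor is then at most $\sqrt{nk}$, without any symmetry assumption. Our main result is that this bound is asymptotically optimal, including its leading constant, even against LMIs of stretched exponential size. For every $N\ge n+k$ there is such a pair for which no LMI of size $N$, with any number of additional variables, achieves a factor below $(1-C\log N/\min\{n,k\}^{1/3})\sqrt{nk}$, where $C$ is an absolute constant. For $n=k$ we show that size $\exp(n^\gamma)$ with $\gamma>1/2$ does give a factor $o(n)$.

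**Keywords:** D-induced duality, Löwner–John ellipsoid, linear matrix inequalities, lower bounds, robust optimization.

**AMS subject classification:** 52A27, 90C22, 90C25.

## 1 Introduction

Many constraints in robust optimization require a linear mapping to take an uncertainty set $S$ into a prescribed set $\mathsf D$. Brinkhuis and Zhang [5] built a duality theory on this requirement. Its dual object is the *D-induced polar set*
$$S^o_{\mathsf D}=\{Y\in\Re^{k\times n}\mid Yx\in\mathsf D\text{ for all }x\in S\}.$$
They allow any bilinear mapping in place of $Yx$. The polar is then a linear preimage of the set above, so our upper bounds carry over to that setting.

Since membership in $S^o_{\mathsf D}$ can be NP-hard to check, approximation is a central issue in [5]. Suppose that $E_1$ and $E_2$ are ellipsoids centered at the origin with
$$E_1\subseteq S\subseteq nE_1,\qquad E_2\subseteq\mathsf D\subseteq kE_2, \tag{1}$$
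as supplied by the Löwner–John theorem for suitably placed bodies. By Proposition 4.4 of [5], a multiple of $(E_1)^o_{E_2}$ approximates $S^o_{\mathsf D}$ within the factor $nk$, and this set is described by an LMI of size $n+k$. For symmetric bodies the same reasoning gives $\sqrt{nk}$. The Löwner–John theorem has refinements for nearly symmetric bodies [4], but they gain nothing for simplices. We ask how far the factor can be lowered, either by a better analysis or by a different and much larger LMI.

Call the pair $(S,\mathsf D)$ *centered* if the ellipsoid of minimum volume containing $S$ and the ellipsoid of maximum volume contained in $\mathsf D$ both have their center at the origin. Any two bodies can be translated into this position, although translation changes the polar. Let $\rho(n,k,N)$ be the best factor that LMIs of size $N$ can guarantee for all centered pairs. We prove that, for $N\ge n+k$,
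$$\left(1-\frac{C\log N}{\min\{n,k\}^{1/3}}\right)\sqrt{nk}\ \le\ \rho(n,k,N)\ \le\ \sqrt{nk}. \tag{2}$$
The upper bound says that asymmetry costs nothing. The lower bound says, for $n=k$, that the ellipsoidal LMI of size $2n$ has asymptotically the same worst-case factor as the best LMI of size $\exp(o(n^{1/3}))$.

The closest earlier work concerns a single convex body. Barvinok [2] showed that, for symmetric bodies, polytopes of polynomial size improve John's factor $\sqrt n$ by any prescribed constant. Litvak, Rudelson and Tomczak-Jaegermann [10] used a counting argument to obtain the lower bound $c\sqrt{n/\log N}$ for projections of polytopes with $N$ facets. For non-symmetric bodies in John's position, Huang [7] proved that polynomially many facets cannot guarantee a factor $o(n)$. Huang and Rudelson [8] treat bodies centered at their barycenter. Our construction builds on that of [7].

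These lower bounds lose constant or logarithmic factors. Some loss is unavoidable there: for an ordinary polar, and also for the D-induced polar of a symmetric pair, polynomial size improves the Löwner–John factor by an arbitrarily large constant (see Section 4). The sharpness in (2) comes from the interaction of two non-symmetric bodies.

The plan of the paper is as follows. Section 2 proves the upper bound in (2), and Section 3 proves the lower bound. In Section 4 we show that still larger LMIs do better. Section 5 treats pairs that satisfy only (1). For these, the optimal factor is $\sqrt{nk\min\{n,k\}}$ up to $O(\sqrt{\log N})$, as long as $N\ge n+k$ and $\log N\le c\min\{n,k\}$. Section 6 lists some remaining questions.

**Notations:** $B_n$ is the Euclidean unit ball of $\Re^n$; $\|\cdot\|$ is the Euclidean norm; $\operatorname{conv}$ is the convex hull; $\log$ is the natural logarithm; $\nu=\min\{n,k\}$. A *convex body* is a compact convex set with the origin in its interior. The letters $c$ and $C$ denote positive absolute constants, which may differ from one statement to another.

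## 2 The ellipsoidal approximation

Let us first make the notion of approximation precise.

**Definition 2.1** *An* LMI set of size $N$ *is a set of the form*
$$Q=\Big\{Y\in\Re^{k\times n}\ \Big|\ \exists z:\ A_0+\sum_{i,j}Y_{ij}A_{ij}+\sum_l z_lF_l\succeq0\Big\},$$
*where the coefficients are arbitrary real symmetric matrices of a common order at most $N$. We say that $Q$* approximates $P$ within $\tau\ge1$ *if $Q\subseteq P\subseteq\tau Q$. The number $\rho(n,k,N)$ is the supremum, over all centered pairs of convex bodies, of the infimum of the factors within which LMI sets of size $N$ approximate $S^o_{\mathsf D}$.*

The sizes of several LMIs add up. In particular, $N$ linear inequalities define an LMI set of size $N$.

It is convenient to describe $\mathsf D$ by the convex body
$$T=\{y\in\Re^k\mid y^Tw\le1\text{ for all }w\in\mathsf D\}.$$
By the bi-polar theorem, $\mathsf D$ is obtained from $T$ by the same formula. Hence
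$$S^o_{\mathsf D}=\{Y\mid y^TYx\le1\text{ for all }x\in S,\ y\in T\}. \tag{3}$$

We call a finite set $U$ of unit vectors in $\Re^n$ a *John system* if there are positive weights $p_u$, summing to one, such that
$$\sum_{u\in U}p_u\,u=0,\qquad\sum_{u\in U}p_u\,uu^T=\frac1nI. \tag{4}$$
We use the following classical result of John [9], with the converse due to Ball [1].

**Theorem 2.2** *The ellipsoid of minimum volume containing $S$ is $B_n$ if and only if $S\subseteq B_n$ and $S$ contains a John system. The system can be chosen with at most $2n^2$ elements. Likewise, the ellipsoid of maximum volume contained in $\mathsf D$ is $B_k$ if and only if $T\subseteq B_k$ and $T$ contains a John system.*

The factor $nk$ results from rounding the two bodies separately. To do better, we observe that every element of $S^o_{\mathsf D}$ defines a joint probability distribution on the two John systems.

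**Theorem 2.3** *Let $(S,\mathsf D)$ be a centered pair. Let $E$ be the ellipsoid of minimum volume containing $S$, and $E'$ the ellipsoid of maximum volume contained in $\mathsf D$. Then*
$$E^o_{E'}\subseteq S^o_{\mathsf D}\subseteq\sqrt{nk}\;E^o_{E'}.$$
*Consequently, $\rho(n,k,N)\le\sqrt{nk}$ for all $N\ge n+k$.*

**Proof.** For invertible $G_1,G_2$ we have $(G_1S)^o_{G_2\mathsf D}=G_2\,S^o_{\mathsf D}\,G_1^{-1}$. We may therefore assume that $E=B_n$ and $E'=B_k$. Then $E^o_{E'}$ is the unit ball of the spectral norm, which is given by
$$\begin{bmatrix}I&Y^T\\ Y&I\end{bmatrix}\succeq0 .$$
The first inclusion follows from $S\subseteq B_n$ and $B_k\subseteq\mathsf D$.

Let $U\subseteq S$ and $V\subseteq T$ be John systems with weights $p_u$ and $q_v$. Take $Y\in S^o_{\mathsf D}$ and put
$$\pi_{uv}=p_uq_v\,(1-v^TYu).$$
These numbers are nonnegative by (3). The first identity in (4) gives $\sum_v\pi_{uv}=p_u$ and $\sum_u\pi_{uv}=q_v$. For unit vectors $a\in\Re^n$ and $b\in\Re^k$, the two identities in (4) give
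$$\sum_{u,v}\pi_{uv}\,(a^Tu)(b^Tv)=-\frac{b^TYa}{nk}.$$
By the Cauchy–Schwarz inequality, the left-hand side has absolute value at most
$$\Big(\sum_up_u(a^Tu)^2\Big)^{1/2}\Big(\sum_vq_v(b^Tv)^2\Big)^{1/2}=\frac1{\sqrt{nk}}.$$
Thus the spectral norm of $Y$ is at most $\sqrt{nk}$. **Q.E.D.**

In the language of robust optimization, the ellipsoidal LMI is a safe replacement for the constraint $YS\subseteq\mathsf D$. Any $Y$ that it rejects violates the constraint once the uncertainty set is enlarged to $\sqrt{nk}\,S$.

**Example.** Let $n=k$, and let $S=T$ be a regular simplex inscribed in $B_n$, so that $\mathsf D=-nS$. Both factors in (1) are best possible, and separate rounding guarantees only $n^2$. Theorem 2.3 gives the factor $n$. This is attained by $Y=-nI\in S^o_{\mathsf D}$.

## 3 A lower bound for arbitrary LMIs

We shall construct many centered pairs whose polars are so different that the LMIs of size $N$ cannot approximate all of them. The first step limits the number of patterns that LMI sets can cut out of a finite set. It is an instance of the method of Goldberg and Jerrum [6].

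**Lemma 3.1** *There is an absolute integer $C_0\ge1$ with the following property. Let $N\ge n+k$ and $Y_1,\dots,Y_m\in\Re^{k\times n}$. Suppose that for every $A\subseteq\{1,\dots,m\}$ there is an LMI set $Q_A$ of size $N$ such that $Y_i\in Q_A$ if and only if $i\notin A$. Then $m<N^{C_0}$.*

**Proof.** We use two standard facts.

* If $F$ is a polynomial of degree at most four, then $\{\theta\in\Re^p\mid\exists w\in\Re^a:\ F(\theta,w)=0\}$ is a Boolean combination of sign conditions on $2^{O(ap)}$ polynomials of degree $2^{O(a)}$ [3, Theorem 14.16].
* Any $M$ polynomials of degree at most $\Delta$ in $p$ variables realize at most $(O(M\Delta))^p$ sign vectors [12].

By padding, we may assume that all coefficient matrices have order $N$. Only the linear span of the $F_l$ matters, so we may also assume that there are exactly $N^2$ of them. An LMI set is then specified by a coefficient vector $\theta\in\Re^p$ with $p\le3N^4$. It contains a given $Y$ if and only if there are $z$ and $R\in\Re^{N\times N}$ with
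$$\Big\|A_0+\sum_{i,j}Y_{ij}A_{ij}+\sum_lz_lF_l-R^TR\Big\|_F^2=0,$$
where $\|\cdot\|_F$ is the Frobenius norm. This equation has degree four in $(\theta,z,R)$, and it has $a=2N^2$ quantified variables.

Apply the first fact to each of $Y_1,\dots,Y_m$, and the second to all the resulting polynomials. Since all $2^m$ membership patterns occur,
$$2^m\le\big(m\,2^{O(ap)}\big)^p.$$
Hence $m\le p\log_2m+O(ap^2)$, which implies $m=O(N^{10})$. As $N\ge2$, the lemma follows. **Q.E.D.**

The polars will be distinguished by matrices of rank one. Their factors come from families of the following kind.

**Definition 3.2** *Let $K\subseteq\Re^n$ be a convex body and $\alpha,\beta>0$. An* $(m,\alpha,\beta)$-family over $K$ *consists of vectors $a_i\in\Re^n$ and $x_i^+,x_i^-\in B_n$, $i=1,\dots,m$, such that for every $i$:*

**(a)** *$-1/\alpha\le a_i^Tx\le1$ for all $x\in K$, and for all $x=x_j^\pm$ with $j\ne i$;*

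**(b)** *$a_i^Tx_i^+\ge\beta$ and $a_i^Tx_i^-\le-\beta$.*

The interval in (a) is short on the negative side and long on the positive side. We shall exceed the short side in $S$ and the long side in $T$.

**Lemma 3.3** *Let $N\ge n+k$ and $m=N^{C_0}$. Let $(a_i,x_i^\pm)$ be an $(m,\alpha,\beta)$-family over $K\subseteq\Re^n$, and let $(b_i,y_i^\pm)$ be an $(m,\alpha,\beta')$-family over $K'\subseteq\Re^k$. For $A\subseteq\{1,\dots,m\}$ put*
$$S_A=\operatorname{conv}\big(K\cup\{x_j^-\mid j\in A\}\big),\qquad T_A=\operatorname{conv}\big(K'\cup\{y_j^+\mid j\in A\}\big),$$
*and let $\mathsf D_A$ be the body corresponding to $T_A$. Then for some $A$, no LMI set of size $N$ approximates $P_A=(S_A)^o_{\mathsf D_A}$ within a factor less than $\alpha\beta\beta'$.*

**Proof.** Let $Y_i=-\alpha\,b_ia_i^T$. If $i\notin A$, then $a_i^Tx$ and $b_i^Ty$ lie in $[-1/\alpha,1]$ for all $x\in S_A$ and $y\in T_A$. The product of two numbers in this interval is at least $-1/\alpha$. Hence $Y_i\in P_A$ by (3). If $i\in A$, then $x_i^-\in S_A$, $y_i^+\in T_A$, and
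$$(y_i^+)^TY_i\,x_i^-\ge\alpha\beta\beta'. \tag{5}$$

Suppose that every $P_A$ is approximated by an LMI set $Q_A$ of size $N$ within a factor less than $\alpha\beta\beta'$. Let $\tau$ be the largest of these finitely many factors. Since $P_A$ is convex and contains the origin, we have $P_A/\tau\subseteq Q_A\subseteq P_A$ for all $A$.

If $i\notin A$, then $Y_i/\tau\in Q_A$. If $i\in A$, then (5) shows that $Y_i/\tau\notin P_A$, and so $Y_i/\tau\notin Q_A$. This contradicts Lemma 3.1. **Q.E.D.**

It remains to construct families with $\alpha\beta^2$ close to the dimension. Following Huang [7], we take sums of random simplex vertices and tilt them towards one fixed vertex. Here we need bounds on both sides, and the tilt must be small if the constant in Theorem 2.3 is to be reached. We achieve this with many small simplices in orthogonal subspaces. The main case of the next lemma is $h=1$.

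**Lemma 3.4** *Let $h\ge1$ and $r\ge4$ be integers with $h^2r^3\le n$. Let $0<\delta\le1/2$ and $m\le\exp(\delta^2h^2r/6)$. Then there are a John system $U\subseteq\Re^n$ and an $(m,hr,\beta)$-family over $\operatorname{conv}U$ with*
$$\beta=\Big(1-\delta^2-\frac2r\Big)\frac1h\sqrt{\frac nr}.$$

**Proof.** Let $d=\lfloor n/r\rfloor-h$. Choose an orthogonal decomposition
$$\Re^n=V_0\oplus V_1\oplus\dots\oplus V_d\oplus V_{d+1},$$
with $\dim V_0=hr$ and $\dim V_1=\dots=\dim V_d=r$. The last summand is omitted if it is zero. In each summand, inscribe a regular simplex in the unit sphere, and let $U$ be the set of all the vertices.

In a summand of dimension $t$, the $t+1$ vertices sum to zero, and distinct vertices have inner product $-1/t$. The average of $uu^T$ over these vertices is $1/t$ times the orthogonal projection onto the summand. Giving them equal weights with total $t/n$ shows that $U$ is a John system.

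For $i=1,\dots,m$, let $z_i$ be the sum of one random vertex from each of $V_1,\dots,V_d$, all choices being uniform and independent. Then $\|z_i\|^2=d$. For $i\ne j$, the number $z_i^Tz_j$ is a sum of $d$ independent variables. Each equals $1$ with probability $1/(r+1)$ and $-1/r$ otherwise, so it has mean zero and variance $1/r$.

Put $\omega=\delta h\sqrt d$. From $d\ge h^2r^2-h\ge h^2r^2/4$ we get $\omega\le d/r$. Bernstein's inequality now gives
$$\Pr\big(|z_i^Tz_j|>\omega\big)\le2\exp\Big(-\frac{\omega^2}{2d/r+2\omega/3}\Big)\le2\exp\Big(-\frac{\delta^2h^2r}{3}\Big)\le\frac2{m^2}.$$
There are fewer than $m^2/2$ pairs, so we can fix the $z_i$ such that
$$|z_i^Tz_j|\le\delta h\sqrt d\quad\text{for all }i\ne j. \tag{6}$$

Let $e$ be one of the vertices in $V_0$, and define
$$a_i=e+\frac{z_i}h,\qquad x_i^\pm=\delta e\pm\sqrt{1-\delta^2}\,\frac{z_i}{\sqrt d}.$$
The $x_i^\pm$ are unit vectors. For $u\in U$, the only possible values of $a_i^Tu$ are $1$, $1/h$, $0$ and $-1/(hr)$. For $j\ne i$, (6) yields
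$$a_i^Tx_j^\pm=\delta\pm\sqrt{1-\delta^2}\,\frac{z_i^Tz_j}{h\sqrt d}\in[0,2\delta]\subseteq[0,1].$$
This proves (a) with $\alpha=hr$.

For (b), write $\lambda=\sqrt{n/r}/h$, so that $\lambda\ge r$. We have $d\ge n/r-2h\ge(1-1/r)\,n/r$, and hence $\sqrt d/h\ge(1-1/r)\lambda$. Also $\delta\le\lambda/r$. Therefore
$$\pm a_i^Tx_i^\pm\ge\sqrt{1-\delta^2}\,\frac{\sqrt d}h-\delta\ge\Big((1-\delta^2)\Big(1-\frac1r\Big)-\frac1r\Big)\lambda\ge\beta.$$
**Q.E.D.**

We can now prove the main result.

**Theorem 3.5** *Let $N\ge n+k$ and $\nu=\min\{n,k\}$.*

**(i)** *It holds that*
$$\rho(n,k,N)\ge\Big(1-\frac{C\log N}{\nu^{1/3}}\Big)\sqrt{nk}.$$

**(ii)** *If $\nu^{1/3}\le\log N\le c\nu$, then*
$$\rho(n,k,N)\ge\frac{c\,\nu^{1/4}}{(\log N)^{3/4}}\sqrt{nk}.$$

**Proof.** Let $m=N^{C_0}$ and $\Lambda=6\log m$, so that $\Lambda\ge4$. Suppose that the integers $h\ge1$, $r\ge4$ and the number $0<\delta\le1/2$ satisfy
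$$h^2r^3\le\nu,\qquad\delta^2h^2r\ge\Lambda. \tag{7}$$
Apply Lemma 3.4 with these parameters in both $\Re^n$ and $\Re^k$, and use the two families in Lemma 3.3. The bodies $S_A$ and $T_A$ lie in the unit balls and contain John systems. By Theorem 2.2, every pair $(S_A,\mathsf D_A)$ is centered. Hence
$$\rho(n,k,N)\ge hr\,\beta\beta'=\Big(1-\delta^2-\frac2r\Big)^2\,\frac{\sqrt{nk}}h. \tag{8}$$

To show **(i)**, take $h=1$ and $r=\lfloor\nu^{1/3}\rfloor\ge\nu^{1/3}/2$. If $4\Lambda\le r$, then $\delta^2=\Lambda/r$ is admissible, and (8) gives
$$\frac{\rho(n,k,N)}{\sqrt{nk}}\ge1-\frac{2(\Lambda+2)}r\ge1-\frac{8\Lambda}{\nu^{1/3}}.$$
If $4\Lambda>r$, the last expression is negative and there is nothing to prove. Thus (i) holds with $C=48C_0$.

For **(ii)**, take
$$\delta=\frac12,\qquad r=\Big\lfloor\frac14\sqrt{\nu/\Lambda}\Big\rfloor,\qquad h=\Big\lceil2\sqrt{\Lambda/r}\Big\rceil.$$
If $c$ is small enough, then $\Lambda\le\nu/256$, so $r\ge4$ and $r\ge\frac18\sqrt{\nu/\Lambda}$. Since $\Lambda\ge\nu^{1/3}$, we have $r\le\Lambda$, and therefore $h\le4\sqrt{\Lambda/r}$. It follows that $h^2r^3\le16\Lambda r^2\le\nu$. The second condition in (7) holds by the choice of $h$. Finally, $h\le12\Lambda^{3/4}\nu^{-1/4}$, and (8) gives $\rho(n,k,N)\ge\sqrt{nk}/(16h)$. **Q.E.D.**

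The bodies in this proof are polytopes: $S_A$ has at most $2n+N^{C_0}$ vertices, and $\mathsf D_A$ has at most $2k+N^{C_0}$ facets. The proof establishes the existence of a hard pair for each $N$. It gives no lower bound for pairs whose own descriptions are much smaller than $N$.

## 4 What larger LMIs can achieve

In this section we show that the exponent $1/3$ in (2) cannot be replaced by a number above $1/2$. We need two ways of selecting points from a convex body. The first is due to Barvinok [2].

**Lemma 4.1** *Let $S\subseteq\Re^n$ be a convex body and $s$ an integer with $1\le s\le n$. There is a set $S_1\subseteq S$ of at most $4(6n)^s$ points such that, for every seminorm $\phi$,*
$$\max_{x\in S}\phi(x)\le7\sqrt{n/s}\,\max_{x\in S_1}\phi(x).$$

**Proof.** Lemma 3.1 of [2] states that a compact set in $\Re^R$ has a subset of at most $4R$ points on which the maximum absolute value of every linear function drops by a factor of at most $3\sqrt R$. Apply this to $\{x^{\otimes s}\mid x\in S\}$, which spans a space of dimension $R\le\binom{n+s}s\le(2\mathrm en/s)^s$. Since $(a^Tx)^s$ is linear in $x^{\otimes s}$, we obtain the assertion for $\phi(x)=|a^Tx|$, with the factor $(3\sqrt R)^{1/s}\le7\sqrt{n/s}$. Every seminorm is a supremum of such functions. **Q.E.D.**

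The second uses the empirical method of Maurey [11]. For a John system $U$, let $\|a\|_U=\sum_up_u|a^Tu|$. The numbers $a^Tu$ have weighted mean zero, and so
$$a^Tu\le1\text{ for all }u\in U\quad\Longrightarrow\quad\|a\|_U\le2. \tag{9}$$

**Lemma 4.2** *Let the convex body $S\subseteq B_n$ contain a John system $U$ with $|U|\le2n^2$. For every integer $s\ge1$ there is a set $S_2\subseteq S$ of at most $(4n^2)^s$ points such that, for all $a\in\Re^n$,*
$$\max_{x\in S}a^Tx\le\max_{x\in S_2}a^Tx+\frac{2n}{\sqrt s}\,\|a\|_U.$$

**Proof.** For each sum $\sigma$ of $s$ vectors from $U\cup(-U)$, choose a maximizer $x_\sigma$ of $\sigma^Tx$ over $S$. Let $S_2$ consist of these points.

Take $a\ne0$ and put $L=\|a\|_U$. Let the random vector $\xi$ equal $\operatorname{sign}(a^Tu)\,u$ with probability $p_u|a^Tu|/L$. By (4), $nL\xi$ has mean $a$. The average of $s$ independent copies of $nL\xi$ has expected squared distance at most $n^2L^2/s$ from $a$. Hence some $a'=(nL/s)\sigma$ satisfies $\|a-a'\|\le nL/\sqrt s$. For $x\in S\subseteq B_n$ we conclude that
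$$a^Tx\le a'^Tx+\frac{nL}{\sqrt s}\le a'^Tx_\sigma+\frac{nL}{\sqrt s}\le a^Tx_\sigma+\frac{2nL}{\sqrt s}.$$
**Q.E.D.**

These lemmas justify the comparison made in the introduction. Under the assumptions of Lemma 4.2, the inequalities indexed by $U\cup S_2$ approximate the ordinary polar of $S$ within $1+4n/\sqrt s$, in place of $n$. If $S$ and $\mathsf D$ are symmetric and $s\le\nu$, then Lemma 4.1, applied to both $S$ and $T$, gives the factor $49\sqrt{nk}/s$ in place of $\sqrt{nk}$. In both cases the size is polynomial for fixed $s$. Theorem 3.5 excludes such an improvement for general centered pairs. For them, the two lemmas together take effect when $s$ is large compared with $\sqrt n$.

**Theorem 4.3** *Let $n=k\ge2$, and let $s$ be an integer with $1\le s\le n$. For every centered pair, $S^o_{\mathsf D}$ is approximated within $33\,n^{3/2}/s$ by the solution set of at most $n^{Cs}$ linear inequalities.*

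**Proof.** Normalize as in the proof of Theorem 2.3, and choose John systems $U\subseteq S$ and $V\subseteq T$ with at most $2n^2$ elements each. Let $S'=U\cup S_1\cup S_2$, with $S_1,S_2$ given by Lemmas 4.1 and 4.2. Let $T'=V\cup T_2$, with $T_2$ given by Lemma 4.2. The set
$$Q=\{Y\mid y^TYx\le1\text{ for all }x\in S',\ y\in T'\}$$
contains $S^o_{\mathsf D}$ and is defined by at most $n^{Cs}$ inequalities.

Take $Y\in Q$. By (9), $\|Yx\|_V\le2$ for all $x\in S_1$. Lemma 4.1 then gives $\|Yx\|_V\le14\sqrt{n/s}$ for all $x\in S$. Applying Lemma 4.2 to $T$, we obtain for every $x\in S$
$$\max_{y\in T}y^TYx\le\max_{y\in T_2}y^TYx+\frac{28\,n^{3/2}}s.$$
For $y\in T_2$, (9) gives $\|Y^Ty\|_U\le2$. Applying Lemma 4.2 to $S$, we get $y^TYx\le1+4n/\sqrt s$ for these $y$ and all $x\in S$. Altogether,
$$y^TYx\le1+\frac{4n}{\sqrt s}+\frac{28\,n^{3/2}}s\le\frac{33\,n^{3/2}}s=:\tau\qquad\text{for all }x\in S,\ y\in T.$$
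Thus $Q/\tau\subseteq S^o_{\mathsf D}\subseteq Q$. **Q.E.D.**

Taking $s$ of order $\log N/\log n$ and combining our three bounds, we arrive at the following summary.

**Corollary 4.4** *Fix $0<\gamma<1$, and let $N=\lfloor\exp(n^\gamma)\rfloor$. As $n\to\infty$,*
$$\begin{aligned}
\rho(n,n,N)&=(1-o(1))\,n&&\text{if }\gamma<1/3,\\
\rho(n,n,N)&=\Omega\big(n^{(5-3\gamma)/4}\big)&&\text{if }\gamma>1/3,\\
\rho(n,n,N)&=O\big(n^{3/2-\gamma}\log n\big)=o(n)&&\text{if }\gamma>1/2.
\end{aligned}$$

## 5 The role of the centers

We now assume only (1). This covers, for example, the case in which both bodies are placed according to their enclosing ellipsoids of minimum volume. The factor $nk$ can still be improved, by a simple symmetrization. However, $\sqrt{nk}$ can no longer be guaranteed, so the centering in Theorem 2.3 cannot be replaced by (1).

**Theorem 5.1** *Let $\nu=\min\{n,k\}$.*

**(i)** *If $(S,\mathsf D)$ satisfies (1), then an LMI set of size $n+k$ approximates $S^o_{\mathsf D}$ within $\sqrt{nk\nu}$.*

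**(ii)** *If $N\ge n+k$ and $\log N\le c\nu$, then there is a pair satisfying (1) for which no LMI set of size $N$ achieves a factor less than $c\sqrt{nk\nu/\log N}$.*

**Proof.** The condition on $\mathsf D$ in (1) is equivalent to the same condition on $T$, with another ellipsoid. By (3), interchanging $S$ and $T$ transposes the polar. We may therefore assume that $n\le k$.

For **(i)**, John's theorem for symmetric bodies gives an ellipsoid $E$, centered at the origin, with
$$T\subseteq E\subseteq\sqrt k\,\operatorname{conv}(T\cup(-T)).$$
The set $Q=\{Y\mid y^TYx\le1\text{ for all }x\in nE_1,\ y\in E\}$ is a linear image of the spectral norm ball, and it lies in $S^o_{\mathsf D}$. Conversely, let $Y\in S^o_{\mathsf D}$. Since $E_1=-E_1\subseteq S$, we have $|y^TYx|\le1$ for all $x\in E_1$ and $y\in\operatorname{conv}(T\cup(-T))$. Hence $Y\in n\sqrt k\,Q$.

For **(ii)**, let $m=N^{C_0}$ and $\alpha=\sqrt{n\log m}$. Fix $\ell\in\{n,k\}$ and put $\eta=3\sqrt{(\log m)/\ell}$. If $c$ is small enough, then $\ell\ge2$, $\alpha\ge1$ and $\eta\le1/2$.

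Let $e$ be the first unit vector of $\Re^\ell$. Let $z_1,\dots,z_m$ have first coordinate zero and independent random entries $\pm1/\sqrt{\ell-1}$ elsewhere. By Hoeffding's inequality, for $i\ne j$,
$$\Pr\big(|z_i^Tz_j|>\eta\big)\le2\exp\big(-\eta^2(\ell-1)/2\big)\le2/m^2.$$
So we can fix these unit vectors with $|z_i^Tz_j|\le\eta$ for all $i\ne j$.

Define $a_i=e+z_i/\eta$ and $x_i^\pm=(e\pm z_i)/2$. Then $a_i^Tx_j^\pm\in[0,1]$ for $j\ne i$, and $\pm a_i^Tx_i^\pm\ge1/(4\eta)$. For $x\in B_\ell/\ell$ we have $|a_i^Tx|\le2/(\eta\ell)\le1/\alpha$. We have thus obtained an $\big(m,\alpha,\frac1{12}\sqrt{\ell/\log m}\big)$-family over $B_\ell/\ell$.

Apply Lemma 3.3 to the families for $\ell=n$ and $\ell=k$. The resulting bodies satisfy $B_n/n\subseteq S_A\subseteq B_n$ and $B_k\subseteq\mathsf D_A\subseteq kB_k$, which is (1). The lower bound is
$$\sqrt{n\log m}\cdot\frac{\sqrt{nk}}{144\log m}=\frac{n\sqrt k}{144\sqrt{C_0\log N}}.$$
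**Q.E.D.**

## 6 Concluding remarks

For $n=k$, the factor $n^2$ obtained from [5] improves to $n^{3/2}$ under the same hypothesis, and to $n$ for centered pairs. For LMIs of polynomial size, the first of these is optimal up to $O(\sqrt{\log n})$. The second is optimal up to $1+o(1)$, and remains so for LMIs of size $\exp(o(n^{1/3}))$.

Two questions are left open. (1) What is the infimum of the exponents $\gamma$ for which size $\exp(n^\gamma)$ gives a factor $o(n)$ for all centered pairs? Corollary 4.4 places it in $[1/3,1/2]$. (2) Our hard pairs are found by counting. Is there an explicit sequence of centered pairs for which no LMI of polynomial size achieves the factor $(1-\epsilon)n$, for any fixed $\epsilon>0$?
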